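\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[utf8]{inputenc}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\J}{\mathcal J}
\newcommand{\Net}{\mathcal N}
\newcommand{\FG}{\mathsf F}

\title[Petri nets with transfinite runs]{Reachability in Petri Nets with Transfinite Runs and Liminf--Limsup Rules is Ackermann-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Petri net with zero-time transitions may fire infinitely often before time advances, so its runs are naturally indexed by ordinals. We study vector addition systems with states whose runs have arbitrary ordinal length. At a limit instant, each counter receives a finite value, constrained by comparisons with its own limit inferior and limit superior. We prove that limits can be eliminated: from such a system with $d$ counters one can compute an ordinary one, with $d$ auxiliary counters, that has the same reachability relation. Moreover, runs shorter than $\omega^m$ suffice, for a computable integer $m$. Reachability is Ackermann-complete, and primitive recursive for fixed $d$. The same bounds hold for monadic second-order properties of the state sequences of countable runs, with Presburger conditions on the first and last configurations. In particular, model checking of temporal logic over $\omega^2$, or any $\omega^n$, is decidable for these systems when propositions refer to control states. Reachability becomes undecidable if diverging counters are reset to zero.

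\textbf{Keywords}: Petri nets, Zero-time transitions, Ordinal time, Temporal logic, Decidability
\end{abstract}

\maketitle

\section{Introduction}

In \cite{MODP13}, B. Marinkovi\'c, Z. Ognjanovi\'c, D. Doder and A. Perovi\'c introduced the temporal logic $L([1],[\omega],\mathtt u,\mathtt U)$, interpreted over $\omega^2$. Their motivation came from Petri nets with zero-time transitions \cite{GMM99}. Each copy of $\omega$ holds the transitions that occur between two observable instants, and an additional axiom TR1, $\mathtt g\phi\to[\omega]\phi$, says that a fact which becomes permanent during such a phase still holds when the phase is over. They studied axiomatization and satisfiability, and proposed the flows $\omega^n$ for systems with more layers.

This leaves the question of whether the motivating systems can be verified over such flows of time. A Petri net has infinitely many markings, a zero-time phase need not converge, and the marking left by one phase is the input of the next. We answer the question for untimed nets without priorities or zero tests, with no bound on the number of layers.

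We present nets as vector addition systems with states, and call places counters. At a limit instant, the new control state is chosen according to the set of states visited cofinally, as in B\"uchi's ordinal automata. The new value $y_i\in\N$ of the counter $x_i$ may be required to satisfy any selection of the inequalities
\[
y_i\leqslant\liminf x_i,\qquad y_i\geqslant\limsup x_i,\qquad
y_i\geqslant\liminf x_i,\qquad y_i\leqslant\limsup x_i .
\]
The following rules are special cases, and they may be mixed in one net:
\begin{itemize}
\item $\liminf x_i\leqslant y_i\leqslant\limsup x_i$. This is TR1 restricted to the statements $x_i\geqslant a$ and $x_i\leqslant a$, $a\in\N$;
\item $y_i=\liminf x_i$. This is the rule of Koepke's infinite time register machines \cite{Koe06};
\item $y_i=\limsup x_i$, or $y_i=\lim x_i$.
\end{itemize}
If no finite value is permitted, the run cannot pass the limit.

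The main result is the elimination theorem (Theorem \ref{elimination}). It says that the reachability relation of such a net, over runs of all ordinal lengths, is effectively the reachability relation of an ordinary net with auxiliary counters that start and end at zero. It follows that reachability is Ackermann-complete, as it is in finite time. So is model checking of monadic second-order properties of control states along countable runs, with Presburger conditions at the two ends (Theorem \ref{complexity}). This gives decidability of model checking for the logic of \cite{MODP13} and its versions over $\omega^n$, with propositions interpreted on control states (Corollary \ref{temporal}).

There are two obstacles. First, the periodic models on which the decision procedure of \cite{MODP13} is based are not available (Theorem \ref{aperiodic}). Second, a limit may use earlier limits as steps, so a procedure for one limit does not bound the depth of nesting. We handle both by describing the cluster points of infinite chains in an arbitrary preorder compatible with addition. The description consists of finitely many upward closed sets and congruences. These are semilinear, so one level of limits can be simulated by ordinary transitions. They also satisfy the ascending chain condition, so after finitely many levels nothing new is added.

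\subsection{Related work}

For finite runs, reachability was proved decidable by Mayr \cite{May81} and Kosaraju \cite{Kos82}. It is Ackermann-complete \cite{LS19,CO21,Ler21}. Decidability has been extended to other finite computations, such as those of nets with nested zero tests \cite{Rei08} and, recently, of branching systems \cite{BLS26}.

For runs of length $\omega$, model checking of action-based linear time logic is decidable \cite{Esp94}. The closest earlier result is Jan\v car's theorem \cite{Jan90}, which decides the existence of an infinite run satisfying several ``infinitely often'' conditions on markings. In our terms, it concerns a single limit with prescribed values. Here we need a description of all limit steps at once, in a form that can be iterated. Limit points of the whole reachability set, as opposed to those of one run, are studied in \cite{BFLZ12}.

For longer runs, the decidability results of B\"uchi \cite{BS73}, Demri and Nowak \cite{DN07}, and Demri and Rabinovich \cite{DR10} concern finite-state systems and their logics. At the other extreme, register machines with zero tests and the liminf rule compute exactly the hyperarithmetic sets \cite{Koe06}. We know of no earlier decidability theorem for unbounded Petri nets with nested limits.

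Several ingredients of the proof are classical. Semilinearity of congruences on $\N^n$ goes back at least to \cite{ES69}. Our termination proof is the leading monomial argument from the theory of Gr\"obner bases, and its quantitative form follows the analysis of Dickson's lemma in \cite{FFSS11}. Dimensions of spaces spanned by cycle effects, which appear in Lemma \ref{rounds}, also serve as a rank in \cite{LS19}.

\section{Syntax and semantics}

Let $[n]=\{1,\dots,n\}$ and $\N_\infty=\N\cup\{\infty\}$. A \emph{vector addition system with states} (VASS) with $d\geqslant1$ counters consists of a finite set $Q$ of states and a finite set $\Delta\subseteq Q\times\mathbb Z^d\times Q$ of transitions. Its configurations are the elements of $Q\times\N^d$. A transition $(p,a,q)$ leads from $(p,x)$ to $(q,x+a)$ whenever $x+a\geqslant0$. For $c=(q,x)$ we write $c+v=(q,x+v)$.

\begin{definition}
A \emph{transfinite net} $\Net$ is a VASS together with a finite set of \emph{limit transitions} $(P,\gamma,q)$. Here $\emptyset\neq P\subseteq Q$, $q\in Q$, and $\gamma$ is a set of constraints of the following forms, where $i\in[d]$:
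\[
\begin{array}{lll}
({\rm e}_i^{\geqslant}) & y_i\leqslant\liminf x_i, & \text{that is, eventually } x_i\geqslant y_i;\\[2pt]
({\rm e}_i^{\leqslant}) & y_i\geqslant\limsup x_i, & \text{that is, eventually } x_i\leqslant y_i;\\[2pt]
({\rm c}_i^{\leqslant}) & y_i\geqslant\liminf x_i, & \text{that is, cofinally } x_i\leqslant y_i;\\[2pt]
({\rm c}_i^{\geqslant}) & y_i\leqslant\limsup x_i, & \text{that is, cofinally } x_i\geqslant y_i.
\end{array}
\]
A \emph{run} of ordinal length $\alpha$ is a sequence $\langle c_\beta\mid\beta\leqslant\alpha\rangle$ in $Q\times\N^d$ such that:
\begin{enumerate}
\item for each $\beta<\alpha$, a transition in $\Delta$ leads from $c_\beta$ to $c_{\beta+1}$;
\item for each limit $\lambda\leqslant\alpha$, with $c_\lambda=(q,y)$, there is a limit transition $(P,\gamma,q)$ such that $P$ is the set of states occurring cofinally below $\lambda$, and $\gamma$ holds for $y$ and the counter values below $\lambda$.
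\end{enumerate}
We write $c\Rightarrow c'$ if some run leads from $c$ to $c'$. \hfill$\square$
\end{definition}

Segments of runs and concatenations of two runs are runs. The definition is also \emph{translation invariant}: adding a fixed vector from $\mathbb Z^d$ to all configurations of a run gives a run, provided that the values remain nonnegative.

\begin{theorem}\label{aperiodic}
There is a transfinite net that has a run of length $\omega$, but no such run whose sequence of transitions is ultimately periodic.
\end{theorem}

\begin{proof}
Take one state, two transitions with effects $(-1,2)$ and $(1,-1)$, and the rule $y_i=\liminf x_i$ for both counters. The net can go from $(2^t,0)$ through $(0,2^{t+1})$ to $(2^{t+1},0)$. Hence it can go from $(1,0)$ to $(0,0)$ in $\omega$ steps, although no ordinary transition decreases the sum of the counters.

The period of an ultimately periodic firing sequence must have a nonnegative effect. This effect is nonzero, because the two vectors are linearly independent. So some counter tends to infinity, and there is no configuration at the instant $\omega$.
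\end{proof}

Complexity is measured by the functions $\FG_0(t)=t+1$ and $\FG_{a+1}(t)=\FG_a^{t+1}(t)$, where the exponent denotes iteration. Each $\FG_a$ is primitive recursive. The class \textsc{Ackermann} consists of the problems solvable in time $\FG_{f(t)}(f(t))$ for some primitive recursive $f$; see \cite{Sch16}. At this level of complexity we may write all numbers in unary.

\section{Elimination of limits}

\subsection{Monotone preorders}

Let $P$ be a finite set. A \emph{monotone preorder} on $P\times\N^n$ is a reflexive and transitive relation $\to$ such that $c\to c'$ implies $c+u\to c'+u$ for all $u\in\N^n$. A symmetric monotone preorder is a \emph{congruence}. The monotone preorder \emph{generated} by a relation $R$ is the reflexive and transitive closure of
\[
\{(c+u,c'+u)\mid (c,c')\in R,\ u\in\N^n\}.
\]
A set of tuples of configurations is \emph{semilinear} if it is definable in Presburger arithmetic after a finite case distinction on the states. If the value $\infty$ is allowed, we also distinguish cases according to the coordinates in which it occurs.

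We use the following published results.
\begin{enumerate}
\item[(P1)] A Presburger formula can be converted, in primitive recursive time, into a finite union of linear sets $b+\N p_1+\dots+\N p_r$ \cite{GS66,Opp78}.
\item[(P2)] A Presburger formula for the mutual reachability relation of a Petri net can be computed in elementary time \cite{Ler22}. The same therefore holds for the congruence generated by a finite set of pairs in $P\times\N^n$: use one additional place per state, and take each pair as a transition in both directions.
\item[(P3)] For a VASS reachability instance of size $t$ with $D\geqslant1$ counters, one can decide whether a run exists, and find one if it does, in time $\FG_{O(D)}(t)$ \cite[Section 5]{LS19}.
\end{enumerate}

\begin{lemma}\label{simulation}
Let $\to$ be generated by a given semilinear relation $R$ on $P\times\N^n$. In primitive recursive time one can construct a VASS with $2n$ counters in which $(q,y,0)$ is reachable from $(p,x,0)$ iff $(p,x)\to(q,y)$.
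\end{lemma}

\begin{proof}
By (P1), $R$ is a finite union of sets of the form
\[
\Big\{\Big(\big(p,a_0+\textstyle\sum_j t_ja_j\big),\big(q,b_0+\sum_j t_jb_j\big)\Big)\ \Big|\ t_j\in\N\Big\},\qquad a_j,b_j\in\N^n .
\]
For each such set introduce two new states $r,r'$. Add a transition from $p$ to $r$ with effect $(-a_0,b_0)$, and loops on $r$ with effects $(-a_j,b_j)$. Add transitions with zero effect from $r$ to $r'$ and from $r'$ to $q$. Finally, for each $i\in[n]$ add a loop on $r'$ that moves one token from counter $n+i$ to counter $i$.

A translate of a pair in $R$ is simulated by one passage through the new states that empties the last $n$ counters. Conversely, if a passage leads from $(p,x,u)$ to $(q,y,u')$, then $x\geqslant a$ and $y+u'=x+u-a+b$ for some $((p,a),(q,b))\in R$. Thus $(p,x+u)\to(q,y+u')$, and the claim follows by transitivity.
\end{proof}

\begin{lemma}\label{queries}
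Let $\to$ be as in Lemma \ref{simulation}, and let $S$ be a given semilinear set of tuples $(c_1,c_1',\dots,c_r,c_r')$. In time $\FG_{O(rn)}(t)$, where $t$ is the size of the input, one can decide whether some tuple in $S$ satisfies $c_j\to c_j'$ for all $j$, and find one if it exists.
\end{lemma}

\begin{proof}
Treat each linear component of $S$ separately, so that the states are fixed. A VASS first loads an arbitrary tuple of the component into $2rn$ counters. It then runs the simulation of Lemma \ref{simulation} on each $c_j$ in turn, with separate auxiliary counters, ending in the state of $c_j'$. Finally, it decrements the resulting counters together with the matching counters of $c_j'$. All $3rn$ counters can end at zero iff the required tuple exists, and the tuple can be read from the run. Apply (P3).
\end{proof}

\subsection{Recurrent vectors}

In this subsection and the next one, $\to$ is an arbitrary monotone preorder on $P\times\N^n$, where $n\geqslant1$. For a configuration $c$ and $v,w\in\N^n$, put
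\[
M_c=\{v\in\N^n\mid c\to c+v\},\qquad v\preceq_c w\ \text{ iff }\ c+v\to c+w .
\]
The following properties are immediate from monotonicity and transitivity:
\begin{itemize}
\item $\preceq_c$ is a preorder, and $v\preceq_c w$ and $v'\preceq_c w'$ imply $v+v'\preceq_c w+w'$;
\item $M_c$ is an additive monoid, and $v\preceq_c v+u$ for all $u\in M_c$;
\item if $v\in M_c$ and $v\preceq_c w$, then $w\in M_c$.
\end{itemize}

For $J\subseteq[n]$, let $\N^J$ be the set of vectors in $\N^n$ whose support is contained in $J$. Fix a nonempty family $\J=\{J_1,\dots,J_\kappa\}$ of subsets of $[n]$.

\begin{definition}
A set $X\subseteq M_c$ is \emph{recurrent at $c$} if for all $v\in X$ and $J\in\J$ there is $w\in X\cap\N^J$ with $v\preceq_c w$. The union of all sets recurrent at $c$ is denoted by $A_c$. \hfill$\square$
\end{definition}

Informally, a vector in $A_c$ is a surplus of tokens that can be produced at $c$ and then moved into each set of counters $J\in\J$, again and again.

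The set $A_c$ is itself recurrent. It is a monoid, since $\{0\}$ and $A_c+A_c$ are recurrent. A recurrent set stays recurrent if $c$ is replaced by $c+u$, or if $\to$ is enlarged. Hence $A_c\subseteq A_{c+u}$, and $A_c$ grows with $\to$.

A \emph{round} from $v$ to $w$ is a sequence $v\preceq_c w_1\preceq_c\dots\preceq_c w_\kappa=w$ with $w_j\in\N^{J_j}$ for all $j$.

\begin{lemma}\label{rounds}
A vector $v\in M_c$ belongs to $A_c$ iff $n$ consecutive rounds can be made from $v$.
\end{lemma}

\begin{proof}
Let $A^m$ be the set of all $v\in M_c$ from which $m$ consecutive rounds can be made. Then $M_c=A^0\supseteq A^1\supseteq\dots\supseteq A_c$. Rounds can be added term by term, so each $A^m$ is a monoid. Each $A^m$ is also downward closed in $(M_c,\preceq_c)$.

We claim that $A^m=M_c\cap\operatorname{span}_{\mathbb Q}A^m$. Let $v$ belong to the right-hand side. Clearing denominators, we get $rv+a'=a$ with an integer $r\geqslant1$ and $a,a'\in A^m$. Since $(r-1)v+a'\in M_c$, we have $v\preceq_c a$. Hence $v\in A^m$, as claimed.

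The dimension of the span can drop at most $n$ times, so $A^m=A^{m+1}$ for some $m\leqslant n$. For every $j$, the set $A^{j+1}$ consists of those $v\in M_c$ from which a round leads into $A^j$. The sequence is therefore constant from $m$ on, and $A^n=A^{n+1}$. So from each $v\in A^n$ a round leads into $A^n$. All its terms belong to $M_c$, and by downward closure to $A^n$. Thus $A^n$ is recurrent, and $A^n=A_c$.
\end{proof}

\begin{lemma}\label{base}
Suppose that $c\to c'\to c+v$ and $v\in A_c$. Then $v\in A_{c'}$ and $v+A_{c'}\subseteq A_c$.
\end{lemma}

\begin{proof}
The set $X=A_c\cap M_{c'}$ contains $v$, because $c'\to c+v\to c'+v$. Given $a\in X$ and $J\in\J$, choose $w\in A_c\cap\N^J$ with $v+a\preceq_c w$. Then
\[
c'\to c'+a\to c+v+a\to c+w\to c'+w .
\]
So $w\in X$ and $a\preceq_{c'}w$. Hence $X$ is recurrent at $c'$, and $v\in A_{c'}$.

The set $Y=(A_c+A_{c'})\cap M_c$ contains $v+b$ for every $b\in A_{c'}$, because $c\to c'\to c'+b\to c+v+b$. Let $J\in\J$ and $a+b\in Y$, where $a\in A_c$ and $b\in A_{c'}$. Choose $a'\in A_c\cap\N^J$ and $b'\in A_{c'}\cap\N^J$ with $v+a\preceq_c a'$ and $b\preceq_{c'}b'$. Then
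\[
c\to c+a+b\to c'+a+b\to c'+a+b'\to c+v+a+b'\to c+a'+b' .
\]
So $a'+b'\in Y\cap\N^J$ and $a+b\preceq_c a'+b'$. Hence $Y$ is recurrent at $c$.
\end{proof}

\subsection{Cluster point theorem}

Let $c^J$ be the result of replacing the coordinates of $c$ in $J$ by $\infty$. We regard the set $\mathcal C_J$ of all $c^J$ as a set of configurations with $n-|J|$ counters. For $z\in P\times\N_\infty^n$, let $J(z)$ be the set of infinite coordinates of $z$.

A \emph{chain} is a sequence $c_0\to c_1\to\cdots$ indexed by $\omega$. We call $z$ a \emph{cluster point} of the chain if, for every $t\in\N$, there are infinitely many $m$ such that $c_m^{J(z)}=z$ and all coordinates of $c_m$ in $J(z)$ are at least $t$.

\begin{definition}
A \emph{profile} $\Pi$ consists of the following \emph{components}, for every nonempty family $\J$ of subsets of $[n]$:
\begin{itemize}
\item a set $U^\J\subseteq P\times\N^n$ that is upward closed, i.e. closed under addition of vectors from $\N^n$;
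\item for each $J\in\J$, a congruence $E^\J_J$ on $\mathcal C_J$.
\end{itemize}
Profiles are ordered by componentwise inclusion. For $k\geqslant1$, let $K_k(\Pi)$ be the set of all $(c,z_1,\dots,z_k)$ such that, for $\J=\{J(z_1),\dots,J(z_k)\}$,
\[
c\in U^\J\quad\text{and}\quad \big(c^{J(z_j)},z_j\big)\in E^\J_{J(z_j)}\ \text{ for all }j\in[k].
\]
Finally, $\Pi(\to)$ is given by
\begin{align*}
U^\J&=\{c\mid\text{for each }J\in\J,\text{ some }w\in A_c\text{ has support exactly }J\},\\
E^\J_J&=\{(c^J,e^J)\mid c\to e\to c+v\text{ for some }v\in A_c\cap\N^J\},
\end{align*}
where $A_c$ is taken with respect to $\J$. \hfill$\square$
\end{definition}

\begin{lemma}\label{profile}
$\Pi(\to)$ is a profile, and it grows with $\to$.
\end{lemma}

\begin{proof}
Since $A_c$ grows with $\to$, so does $\Pi(\to)$. Since $A_c\subseteq A_{c+u}$, both $U^\J$ and $E^\J_J$ are closed under addition. Taking $v=0$ shows that $E^\J_J$ is reflexive.

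Let $c\to e\to c+v$ with $v\in A_c\cap\N^J$. Then $e\to c+v\to e+v$, and $v\in A_e$ by Lemma \ref{base}. As $(c+v)^J=c^J$, this proves symmetry.

For transitivity, suppose also that $f\to g\to f+w$ with $w\in A_f\cap\N^J$ and $f^J=e^J$. After translating the two witnesses by suitable vectors from $\N^J$, we may assume that $f=e$. Then $c\to g\to e+w\to c+v+w$, and $v+w\in A_c\cap\N^J$ by Lemma \ref{base}.
\end{proof}

\begin{theorem}[Cluster points]\label{cluster}
Let $\to$ be a monotone preorder, and let $K=K_k(\Pi(\to))$.
\begin{enumerate}
\item[(a)] If $(c,z_1,\dots,z_k)\in K$, then some chain starting at $c$ has $z_1,\dots,z_k$ among its cluster points.
\item[(b)] If $z_1,\dots,z_k$ are cluster points of a chain $c_0\to c_1\to\cdots$, then $(c_m,z_1,\dots,z_k)\in K$ for all sufficiently large $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\J=\{J(z_1),\dots,J(z_k)\}$.

(a) Fix $a\in A_c$, $j\in[k]$ and $t\in\N$, and put $J=J(z_j)$. We shall find $g$ and $a''\in A_c$ such that $c+a\to g\to c+a''$, $g^J=z_j$, and the coordinates of $g$ in $J$ are at least $t$. The required chain is obtained by starting with $a=0$ and repeating this step, with $j$ running cyclically through $[k]$ and $t$ increasing.

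Since $(c^J,z_j)\in E^\J_J$, there are $e\to f\to e+v$ with $e^J=c^J$, $f^J=z_j$ and $v\in A_e\cap\N^J$. Since $c\in U^\J$, some $w\in A_c$ has support $J$. For large $r$ we have $c+rw=e+u$, where $u\in\N^J$ and $u_i\geqslant t$ for all $i\in J$. Choose $a'\in A_c\cap\N^J$ with $a\preceq_c a'$. Then
\[
c+a\to c+a'\to c+rw+a'\to f+u+a'\to c+rw+v+a' .
\]
We have $v\in A_e\subseteq A_{c+rw}$. Lemma \ref{base}, applied to $c'=c+rw$ and the vector $rw$, gives $rw+v\in A_c$. So we can take $g=f+u+a'$ and $a''=rw+v+a'$.

(b) For each $j$ choose an infinite set $I_j\subseteq\omega$ along which the chain agrees with $z_j$ in the state and the finite coordinates, and strictly increases in every coordinate from $J(z_j)$. Put $r=n|\J|+1$. Let $m$ be so large that $\{0,\dots,m\}$ contains $r$ disjoint intervals, each meeting every $I_j$. Put $c=c_m$.

Fix $j\in[k]$. Let $j_1=j$, and choose $j_2,\dots,j_r$ so that $J(z_{j_2}),\dots,J(z_{j_r})$ runs $n$ times through the list $J_1,\dots,J_\kappa$ of $\J$. By the choice of $m$, there are indices
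\[
m_r<\dots<m_1\leqslant m<m_1'<\dots<m_r',\qquad m_l,m_l'\in I_{j_l}.
\]
Write $e_l=c_{m_l}$ and $c_{m_l'}=e_l+w_l$. Then $w_l\in\N^n$ has support $J(z_{j_l})$, and
\begin{equation}\label{loop}
e_l\to c\to e_l+w_l\to c+w_l .
\end{equation}
For $l<r$ we have $e_l+w_l\to e_{l+1}+w_{l+1}\to e_l+w_{l+1}$, because $e_{l+1}\to e_l$. Thus $w_l\preceq_{e_l}w_{l+1}$, and so $2w_l\preceq_{e_l}2w_{l+1}$. Together with \eqref{loop}, this gives
\[
c+w_l\to e_l+2w_l\to e_l+2w_{l+1}\to c+2w_{l+1}.
\]
By additivity of $\preceq_c$,
\[
w_1\preceq_c2w_2\preceq_c4w_3\preceq_c\dots\preceq_c2^{r-1}w_r .
\]
These are $n$ consecutive rounds, and $w_1\in M_c$ by \eqref{loop}. By Lemma \ref{rounds}, $w_1\in A_c$. The support of $w_1$ is $J(z_j)$, and \eqref{loop} for $l=1$ shows that $(c^{J(z_j)},z_j)\in E^\J_{J(z_j)}$. Since $j$ was arbitrary, we also have $c\in U^\J$.
\end{proof}

\subsection{Representation of limit steps}

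Fix a transfinite net $\Net$ with state set $Q$ and $d$ counters. In this subsection we assume that
\begin{equation}\label{two}
|P|\geqslant2\ \text{ for every limit transition }(P,\gamma,q).
\end{equation}
The assumption will be removed in the proof of Theorem \ref{elimination}.

Cluster points account for the cofinal constraints. The eventual constraints confine a run between bounds. To preserve monotonicity, we record the distances from these bounds.

A \emph{window} is a triple $W=(P,l,h)$ with $\emptyset\neq P\subseteq Q$, $l\in\N^d$, $h\in\N_\infty^d$ and $l\leqslant h$. We identify it with the set $\{(q,x)\in P\times\N^d\mid l\leqslant x\leqslant h\}$. Its \emph{sort} is $s=(P,B)$, where $B=\{i\mid h_i<\infty\}$. There are finitely many sorts. The \emph{code} of $c=(q,x)\in W$ is
\[
[c]_W=\big(q,\ x-l,\ (h_i-x_i)_{i\in B}\big)\ \in\ \mathcal D_s:=P\times\N^{d+|B|}.
\]

For $m\geqslant1$ and $e,e'\in\mathcal D_s$, write $e\Rightarrow_s^m e'$ if there are a window $W$ of sort $s$ and a run inside $W$, of length less than $\omega^m$, whose first and last configurations have codes $e$ and $e'$.

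Every $e\in\mathcal D_s$ is a code, and any two pairs $(W,c)$ of sort $s$ with $[c]_W=e$ are translates of each other. By translation invariance, if the run in this definition exists for one such pair, it exists for all of them. As the ordinals below $\omega^m$ are closed under addition, $\Rightarrow_s^m$ is a preorder. It is also monotone. Indeed, to add $(u,u')$ to the codes, translate the run by $u$, keep $l$, and increase $h_i$ by $u_i+u_i'$ for $i\in B$.

A \emph{table} $T$ assigns to each sort $s$ a profile $T_s$ on $\mathcal D_s$, every component of which is given by finitely many generators. Put $k=|Q|+2d$.

\begin{definition}
For a table $T$, the relation $R_s^T$ consists of the pairs $([c]_W,[c']_W)$, where $W$ has sort $s$ and $c,c'\in W$, for which one of the following holds.
\begin{enumerate}
\item An ordinary transition leads from $c$ to $c'$.
\item $c'=(q,y)$, and there are a limit transition $(P',\gamma,q)$, a window $W'=(P',l',h')$ of some sort $s'$ with $c\in W'\subseteq W$, and a tuple $([c]_{W'},z_1,\dots,z_k)\in K_k(T_{s'})$, such that:
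\begin{enumerate}
\item[(L1)] $l_i'\geqslant y_i$ if $({\rm e}_i^{\geqslant})\in\gamma$, and $h_i'\leqslant y_i$ if $({\rm e}_i^{\leqslant})\in\gamma$;
\item[(L2)] every element of $P'$ is the state of some $z_j$;
\item[(L3)] if $({\rm c}_i^{\leqslant})\in\gamma$, then $l_i'+z_j(i)\leqslant y_i$ for some $j$; if $({\rm c}_i^{\geqslant})\in\gamma$, then $l_i'+z_j(i)\geqslant y_i$ for some $j$.
\end{enumerate}
\end{enumerate}
Here $z_j(i)\in\N_\infty$ is the $i$-th counter coordinate of $z_j$, for $i\in[d]$. The monotone preorder generated by $R_s^T$ is denoted by $\to_s^T$. \hfill$\square$
\end{definition}

By (P2), the sets $K_k(T_{s'})$ are semilinear. The definition above is therefore a Presburger definition of $R_s^T$, and it can be written down in primitive recursive time. Clearly, $\to_s^T$ grows with $T$.

\begin{lemma}[Soundness]\label{sound}
Suppose that for every sort $s$ there is a monotone preorder $\to_s$ contained in $\Rightarrow_s^m$ such that $T_s\subseteq\Pi(\to_s)$. Then $\to_s^T$ is contained in $\Rightarrow_s^{m+1}$ for every $s$.
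\end{lemma}

\begin{proof}
It suffices to consider the pairs in $R_s^T$, and only case (2) needs an argument. By Theorem \ref{cluster}(a), there is a $\to_{s'}$-chain from $[c]_{W'}$ with cluster points $z_1,\dots,z_k$. Realize its steps, one after another, by runs inside $W'$ of length less than $\omega^m$. By (L2) and \eqref{two}, infinitely many of these runs have positive length. Their concatenation is thus indexed by a limit ordinal $\lambda\leqslant\omega^m$, and the positions of the members of the chain tend to $\lambda$.

The concatenation lies in $W'$. By (L2), its set of cofinal states is exactly $P'$. The eventual constraints in $\gamma$ hold by (L1), and the cofinal constraints hold by (L3). Appending $c'$ at position $\lambda$ gives a run inside $W$ of length $\lambda<\omega^{m+1}$.
\end{proof}

We call $T$ \emph{saturated} if $\Pi(\to_s^T)\subseteq T_s$ for all $s$.

\begin{lemma}[Completeness]\label{complete}
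Let $T$ be saturated. If a run from $c$ to $c'$ lies inside a window $W$ of sort $s$, then $[c]_W\to_s^T[c']_W$.
\end{lemma}

\begin{proof}
We use induction on the length $\alpha$ of the run $\langle c_\beta\mid\beta\leqslant\alpha\rangle$, for all windows simultaneously. The zero and successor cases are immediate.

Let $\alpha$ be a limit, let $c'=(q,y)$, and let $(P',\gamma,q)$ be the limit transition used at $\alpha$. Obtain $W'=(P',l',h')$ from $W=(P,l,h)$ by setting $l_i'=y_i$ if $({\rm e}_i^{\geqslant})\in\gamma$, setting $h_i'=y_i$ if $({\rm e}_i^{\leqslant})\in\gamma$, and keeping the other bounds. Since the run lies in $W$, we have $W'\subseteq W$. Let $s'$ be the sort of $W'$. There is $\beta_0<\alpha$ such that $c_\beta\in W'$ whenever $\beta_0\leqslant\beta<\alpha$.

Each state in $P'$ and each cofinal constraint in $\gamma$ gives a requirement that is met cofinally below $\alpha$. There are at most $k$ requirements. Choose an $\omega$-sequence $\beta_0<\beta_1<\cdots$ below $\alpha$ along which each of them is met infinitely often. This sequence need not be cofinal, so the cofinality of $\alpha$ plays no role. By the induction hypothesis, the codes $[c_{\beta_t}]_{W'}$ form a $\to_{s'}^T$-chain.

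For each requirement, take a subsequence of this chain that meets it throughout, has a constant state, and is constant or strictly increasing in each coordinate. This subsequence determines a cluster point. With repetitions if necessary, we obtain cluster points $z_1,\dots,z_k$ satisfying (L2) and (L3). Condition (L1) holds by the choice of $W'$.

By Theorem \ref{cluster}(b) and saturation, $([c_{\beta_t}]_{W'},z_1,\dots,z_k)\in K_k(T_{s'})$ for some $t$. Hence $([c_{\beta_t}]_W,[c']_W)\in R_s^T$. Finally, $[c]_W\to_s^T[c_{\beta_t}]_W$ by the induction hypothesis.
\end{proof}

\subsection{Elimination theorem}

\begin{lemma}[Saturation]\label{saturation}
Let $\Net$ satisfy \eqref{two}. One can compute a saturated table $T$ and an integer $m$ such that $\to_s^T$ is contained in $\Rightarrow_s^m$ for all $s$. The running time is at most $\FG_{g(d)}(|\Net|)$, where $g(d)=2^{O(d)}$.
\end{lemma}

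\begin{proof}
\emph{Construction.} Let $T^0$ have no generators, so that its upward closed sets are empty and its congruences are equalities. If $T^j$ is saturated, stop. Otherwise, some component of some $\Pi(\to_s^{T^j})$ has an element outside the corresponding component of $T^j_s$. Add it as a generator to obtain $T^{j+1}$.

We show by induction that, for all $s$,
\[
T_s^j\subseteq\Pi(\to_s^{T^j})\qquad\text{and}\qquad {\to_s^{T^j}}\subseteq{\Rightarrow_s^{j+1}} .
\]
For $j=0$ the first inclusion is trivial. The second holds because the sets $K_k(T^0_s)$ are empty, so only ordinary transitions are used. For the induction step, Lemma \ref{profile} gives
\[
T_s^{j+1}\subseteq\Pi(\to_s^{T^j})\subseteq\Pi(\to_s^{T^{j+1}}),
\]
and Lemma \ref{sound} then gives the second inclusion. If the construction stops at $T^j$, we take $m=j+1$.

\emph{Cost of one step.} Put $n=2d$, so that every $\mathcal D_s$ has at most $n$ counters. By Lemma \ref{rounds}, membership in a component of $\Pi(\to_s^T)$ is expressed by existentially quantifying a conjunction of a Presburger condition and at most $2^n(n2^n+2)$ statements of the form $e\to_s^Te'$. Nonmembership in the corresponding component of $T_s$ is a Presburger condition, by (P2). So Lemma \ref{queries} decides whether $T$ is saturated, and finds a new generator if it is not. This takes time $\FG_{2^{O(d)}}(t)$, where $t$ is the size of $\Net$ and $T$.

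\emph{Termination.} We assign a configuration, called a \emph{mark}, to each step. If a generator is added to an upward closed set, the mark is that generator.

For congruences, order $\mathcal C_J$ by the sum of the finite coordinates, breaking ties lexicographically and then by the state. This is a well-ordering, and it is preserved by addition of vectors. When a pair is added, its members lie in different classes of the current congruence. Let $\nu<\mu$ be the least elements of these two classes, and take $\mu$ as the mark. The sum of its coordinates is at most the size of the added pair. In all later tables, $\mu+u$ is congruent to the smaller configuration $\nu+u$, so it is not the least element of its class.

In both cases, if $\mu$ is a mark, no later mark of the same component has the form $\mu+u$ with $u\geqslant0$. Let $\Gamma$ be the finite set of pairs consisting of a component of the table and a state. Padding with zeros, we regard the marks as elements of $\Gamma\times\N^n$. Then no mark dominates an earlier one, where domination means equality in $\Gamma$ and $\geqslant$ in $\N^n$. By Dickson's lemma, the construction stops.

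\emph{Total cost.} A \emph{cell} of dimension $r$ is a subset of $\Gamma\times\N^n$ obtained by fixing the element of $\Gamma$ and $n-r$ coordinates. We maintain a list of cells covering all points that dominate no mark found so far. Initially it has $|\Gamma|$ cells of dimension $n$.

Each new mark $\mu$ lies in a listed cell, say of dimension $r$. Replace that cell by the cells of dimension $r-1$ obtained by fixing one of its free coordinates to a value smaller than that of $\mu$. If $r=0$, just delete it. This preserves the covering property.

Let the size of a stage be the total size of $\Net$, the table and the list. There is a function $H=\FG_{2^{O(d)}}$ such that a step from a stage of size $t$ takes time at most $H(t)$ and leads to size at most $H(t)$. Define
\[
H_0(t)=t,\qquad H_{r+1}(t)=(H\circ H_r)^{t+1}(t).
\]
We claim that consecutive steps which start at size at most $t$, and replace only cells of dimension less than $r$, keep the size at most $H_r(t)$. For $r=0$ there are no such steps. Steps that replace only cells of dimension at most $r$ create no cell of dimension $r$. At most $t$ of them therefore replace a cell of dimension $r$, and these split the others into at most $t+1$ stretches covered by the claim for $r$. This proves the claim for $r+1$.

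So all sizes are at most $H_{n+1}(t_0)$, where the initial size $t_0$ is elementary in $|\Net|$. This also bounds the number of steps, since each step adds a generator. If $H,H_r\leqslant\FG_a$, then $H_{r+1}(t)\leqslant\FG_a^{2t+2}(t)\leqslant\FG_{a+2}(t)$ for $t\geqslant1$. The stated time bound follows.
\end{proof}

\begin{theorem}[Elimination of limits]\label{elimination}
From a transfinite net $\Net$ with state set $Q$ and $d$ counters, one can compute an integer $m$, a semilinear relation $R$ on $Q\times\N^d$, and an ordinary VASS $\mathcal V$ with $2d$ counters whose states include $Q$, such that the following are equivalent:
\begin{enumerate}
\item $\Net$ has a run, of any ordinal length, from $(p,x)$ to $(q,y)$;
\item $\Net$ has such a run of length less than $\omega^m$;
\item $(p,x)\to(q,y)$ in the monotone preorder generated by $R$;
\item $\mathcal V$ has a finite run from $(p,x,0)$ to $(q,y,0)$.
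\end{enumerate}
The running time is at most $\FG_{g(d)}(|\Net|)$, where $g(d)=2^{O(d)}$.
\end{theorem}

\begin{proof}
Suppose first that \eqref{two} holds, and take $T$ and $m$ from Lemma \ref{saturation}. The window $Q\times\N^d$ has sort $s=(Q,\emptyset)$, and in it every configuration is its own code. Let $R=R_s^T$. Then (1) implies (3) by Lemma \ref{complete}, (3) implies (2) by Lemma \ref{saturation}, and (2) trivially implies (1).

In general, pass to a net with states $Q\times\{0,1\}$, in which every ordinary transition flips the bit. Replace each limit transition $(P,\gamma,q)$ by all $(\widehat P,\gamma,(q,0))$ such that $\widehat P$ projects onto $P$ and both bits occur in $\widehat P$. The new net satisfies \eqref{two}. Its runs project to runs of $\Net$. Conversely, every run of $\Net$ lifts to it, since both parities occur cofinally below every limit. Take $m$ and $R$ for the new net, and erase the bits in $R$. The three implications remain valid for $\Net$.

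Finally, Lemma \ref{simulation} gives $\mathcal V$ and the equivalence of (3) and (4).
\end{proof}

No single $m$ works for all nets, even if counters are ignored. Take states $q_0,\dots,q_m$, ordinary transitions with zero effect from each state to $q_0$, and limit transitions $(\{q_0,\dots,q_{j-1}\},\emptyset,q_j)$ for $1\leqslant j\leqslant m$. A run from $q_0$ first enters $q_m$ at the instant $\omega^m$.

\section{Decidability}

Suppose that each state of $\Net$ is labelled by a finite set of propositional variables. Properties of fired transitions can be expressed in this way, by recording transitions in the states. The \emph{word} of a run $\langle c_\beta\mid\beta\leqslant\alpha\rangle$ is the sequence of labels at the positions $\beta<\alpha$. We consider two problems:
\begin{itemize}
\item \emph{Reachability}: given $\Net$, $c$ and $c'$, decide whether $c\Rightarrow c'$.
\item \emph{Model checking}: given a labelled net $\Net$, a semilinear set $S$ of pairs of configurations, and a monadic second-order sentence $\phi$ about labelled orders, decide whether some run of countable length has its pair of endpoints in $S$ and a word satisfying $\phi$.
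\end{itemize}

We use B\"uchi's theorem \cite{BS73} in the following form. From $\phi$ one can construct, in primitive recursive time, an ordinal automaton that accepts a word of countable length iff the word satisfies $\phi$. Such an automaton has finitely many states, some of them initial or final. It has ordinary transitions that read letters, and limit transitions that lead from the set of cofinally visited states to a state.

\begin{theorem}\label{complexity}
Reachability and model checking for transfinite nets are \textsc{Ackermann}-complete. For every fixed number of counters, both are primitive recursive.
\end{theorem}

\begin{proof}
A net without limit transitions has only finite runs. Both problems therefore include VASS reachability, which is \textsc{Ackermann}-hard \cite{CO21,Ler21}.

By Theorem \ref{elimination} and Lemma \ref{queries}, we can decide in time $\FG_{2^{O(d)}}(t)$, where $t$ is the size of the input, whether $c\Rightarrow c'$ for some pair in a given semilinear set. This gives both upper bounds for reachability.

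For model checking, form the product of $\Net$ with an automaton for $\phi$. An ordinary transition of the product combines a transition of $\Net$ with a transition of the automaton that reads the label of its source state. The product has a limit transition $(\widehat P,\gamma,(q,a))$ whenever $(P_1,\gamma,q)$ and $(P_2,a)$ are limit transitions of the two factors, where $P_1$ and $P_2$ are the projections of $\widehat P$. The state sets are finite, so projection commutes with taking the set of cofinal states. Runs of the product are thus runs of $\Net$ paired with runs of the automaton on their words.

Ask whether the product has a run whose endpoints project into $S$, and whose automaton component leads from an initial state to a final state. If it does, then by Theorem \ref{elimination} it has such a run of countable length. So this question is equivalent to the given instance. The product is constructed in primitive recursive time and still has $d$ counters, which gives the upper bounds.
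\end{proof}

An \emph{$\omega^n$-behavior} of $\Net$ is a sequence $\langle c_\beta\mid\beta<\omega^n\rangle$ such that $\langle c_\beta\mid\beta\leqslant\alpha\rangle$ is a run for all $\alpha<\omega^n$. For $n=2$, its labels form a model in the sense of \cite{MODP13}.

\begin{corollary}\label{temporal}
Given a labelled transfinite net, a configuration $c$, an integer $n\geqslant1$ and a monadic second-order sentence $\phi$ about labels, it is decidable whether all $\omega^n$-behaviors from $c$ satisfy $\phi$. In particular, this holds for the formulas of $L([1],[\omega],\mathtt u,\mathtt U)$ over $\omega^2$, and for those of the logic ${\rm LTL}(\omega^n)$ of \cite{DN07}, evaluated at the first instant.
\end{corollary}

\begin{proof}
Add a state $q_*$ with no outgoing transitions, and limit transitions $(P,\emptyset,q_*)$ for all nonempty $P\subseteq Q$. The $\omega^n$-behaviors are exactly the runs of length $\omega^n$ ending in $q_*$, with the last configuration removed.

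The nonzero multiples of $\omega^{j+1}$ are the limit points of the set of multiples of $\omega^j$, so each of these sets is first-order definable. Hence so are the jumps $\beta\mapsto\beta+\omega^j$, the local and global until operators, and the property of having length $\omega^n$. Apply Theorem \ref{complexity} to the conjunction of this property and $\lnot\phi$, for runs from $c$ to the state $q_*$.
\end{proof}

The restriction on propositions cannot be dropped. With a proposition $x_i=0$, a formula could require that a certain transition be fired only when counter $i$ is zero, and we would obtain Minsky machines. The limit rules are also close to the border of decidability, as the resetting convention of Koepke and Miller \cite{KM08} shows.

\begin{theorem}
Suppose that at limits each counter takes its limit inferior if this is finite, and the value $0$ otherwise. Then reachability is undecidable, even for nets all of whose runs are shorter than $\omega^2$.
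\end{theorem}

\begin{proof}
Reachability is undecidable for VASS extended by transitions that reset a counter to zero \cite{AK76}. Consider a transition from $p$ to $q$ that resets counter $i$. Replace it by a transition with zero effect from $p$ to a new state $r$, a loop on $r$ that increments counter $i$, and a limit transition from $\{r\}$ to $q$. A passage through $r$ resets counter $i$ and preserves the others.

Below $\omega^2$, a run of length at least $\omega^2$ would visit original states cofinally, and no limit transition would apply. So all runs are shorter than $\omega^2$. Runs between original states therefore correspond exactly to finite runs of the system with resets.
\end{proof}

\section{Conclusion}

The work of \cite{MODP13} suggests reading the runs of nets with zero-time transitions as transfinite words. We have shown that this reading preserves decidability when counters stay finite and each is compared only with its own limit inferior and limit superior. Limits of arbitrary depth can then be compiled into ordinary transitions, and reachability remains \textsc{Ackermann}-complete.

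Three questions remain open. Our bound on the exponent $m$ in Theorem \ref{elimination} is Ackermannian, and we do not know whether an elementary bound holds. Corollary \ref{temporal} imposes no condition on final counter values, and we have not determined its exact complexity. Finally, we have not treated runs of a prescribed length $\alpha\geqslant\omega^\omega$.

\begin{thebibliography}{99}

\bibitem{AK76} T. Araki, T. Kasami, Some decision problems related to the reachability problem for Petri nets, \emph{Theoret. Comput. Sci.} 3 (1976), 85--104.

\bibitem{BLS26} C. Bizi\`ere, J. Leroux, G. Sutre, Solving the reachability problem for branching vector addition systems via semilinear inductive invariants, arXiv:2607.09558, 2026.

\bibitem{BFLZ12} R. Bonnet, A. Finkel, J. Leroux, M. Zeitoun, Model checking vector addition systems with one zero-test, \emph{Log. Methods Comput. Sci.} 8(2) (2012).

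\bibitem{BS73} J. R. B\"uchi, D. Siefkes, \emph{The Monadic Second Order Theory of All Countable Ordinals}, Lecture Notes in Math. 328, Springer, 1973.

\bibitem{CO21} W. Czerwi\'nski, {\L}. Orlikowski, Reachability in vector addition systems is Ackermann-complete, \emph{Proc. FOCS 2021}.

\bibitem{DN07} S. Demri, D. Nowak, Reasoning about transfinite sequences, \emph{Internat. J. Found. Comput. Sci.} 18 (2007), 87--112.

\bibitem{DR10} S. Demri, A. Rabinovich, The complexity of linear-time temporal logic over the class of ordinals, \emph{Log. Methods Comput. Sci.} 6(4) (2010).

\bibitem{ES69} S. Eilenberg, M.-P. Sch\"utzenberger, Rational sets in commutative monoids, \emph{J. Algebra} 13 (1969), 173--191.

\bibitem{Esp94} J. Esparza, On the decidability of model checking for several $\mu$-calculi and Petri nets, \emph{Proc. CAAP 1994}.

\bibitem{FFSS11} D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen, Ackermannian and primitive-recursive bounds with Dickson's lemma, \emph{Proc. LICS 2011}.

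\bibitem{GMM99} A. Gargantini, D. Mandrioli, A. Morzenti, Dealing with zero-time transitions in axiom systems, \emph{Inform. and Comput.} 150 (1999), 119--131.

\bibitem{GS66} S. Ginsburg, E. H. Spanier, Semigroups, Presburger formulas, and languages, \emph{Pacific J. Math.} 16 (1966), 285--296.

\bibitem{Jan90} P. Jan\v car, Decidability of a temporal logic problem for Petri nets, \emph{Theoret. Comput. Sci.} 74 (1990), 71--93.

\bibitem{Koe06} P. Koepke, Infinite time register machines, \emph{Proc. CiE 2006}.

\bibitem{KM08} P. Koepke, R. Miller, An enhanced theory of infinite time register machines, \emph{Proc. CiE 2008}.

\bibitem{Kos82} S. R. Kosaraju, Decidability of reachability in vector addition systems, \emph{Proc. STOC 1982}.

\bibitem{Ler21} J. Leroux, The reachability problem for Petri nets is not primitive recursive, \emph{Proc. FOCS 2021}.

\bibitem{Ler22} J. Leroux, Compiling Petri net mutual reachability in Presburger, arXiv:2210.09931, 2022.

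\bibitem{LS19} J. Leroux, S. Schmitz, Reachability in vector addition systems is primitive-recursive in fixed dimension, \emph{Proc. LICS 2019}; arXiv:1903.08575.

\bibitem{MODP13} B. Marinkovi\'c, Z. Ognjanovi\'c, D. Doder, A. Perovi\'c, A propositional linear time logic with time flow isomorphic to $\omega^2$, arXiv:1309.0829, 2013.

\bibitem{May81} E. W. Mayr, An algorithm for the general Petri net reachability problem, \emph{Proc. STOC 1981}.

\bibitem{Opp78} D. C. Oppen, A $2^{2^{2^{pn}}}$ upper bound on the complexity of Presburger arithmetic, \emph{J. Comput. System Sci.} 16 (1978), 323--332.

\bibitem{Rei08} K. Reinhardt, Reachability in Petri nets with inhibitor arcs, \emph{Electron. Notes Theor. Comput. Sci.} 223 (2008), 239--264.

\bibitem{Sch16} S. Schmitz, Complexity hierarchies beyond Elementary, \emph{ACM Trans. Comput. Theory} 8(1) (2016).

\end{thebibliography}

\end{document}
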